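# Near-maximal compression of training data by quantum automated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum automated learning stores a trained classifier in a quantum state whose size is logarithmic in the length of a datum. How much classical information can such a state replace? For a single binary prediction on $N$-bit data, the known answer lies between roughly $\sqrt N$ and $N$ bits. We show that the upper end is correct. For every $\varepsilon>0$ we construct a classification problem that quantum automated learning solves in polynomial time with $O(\log N)$ qubits and $O(\log N)$ examples. Every classical model that noticeably beats guessing must retain $N^{1-\varepsilon}$ bits of information about its training set. The exponent is optimal, since the quantum learner's whole training set has $O(N\log N)$ bits. The construction also gives a partial Boolean function on $N$-bit inputs with quantum one-way communication complexity $O(\log N)$ and randomized one-way complexity at least $N^{1-\varepsilon}$.

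## Introduction

A trained model is a summary of its training data, and the size of that summary is one of the main costs of machine learning. Ye et al. [1] proposed keeping it in a quantum state. In their quantum automated learning (QAL), the data specify unitaries, and training steers a state of logarithmically many qubits towards correct predictions. They proved convergence and generalization, and asked for a quantum advantage within this framework. Wang and Liu [2] later replaced the post-selection by amplitude amplification. A logarithmic number of qubits can be simulated in polynomial time, so in this regime an exponential advantage must be sought in the size of the model.

A model is a single message from training to inference, which makes this a question about one-way communication. Aaronson [3] showed that an $n$-qubit message can be replaced by $O(nN)$ bits when the receiver's input has $N$ bits. In the other direction, Boolean hidden matching [4,5] separates $O(\log N)$ qubits from $\Omega(\sqrt N)$ bits. To our knowledge, no Boolean function with a polylogarithmic quantum message has been shown to require a larger power of $N$.

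Stronger separations have required a change of setting. Interaction allows $O(\log N)$ versus $N^{1-\varepsilon}$ [6,7], and exponential gaps for total functions [8,9]. The streaming advantage of Ref. [10] lets the quantum memory revisit each part of the input many times. Other results allow many-valued outputs [11,12] or accumulate a lead over repeated predictions [13]. With one message and one output bit, Gavinsky [14] obtains a linear classical bound for a total function, but the quantum protocol uses $O(\sqrt N)$ qubits.

In this paper we pass the square root and determine the exponent. The proof builds a tower of hidden matching problems in which each level is masked by the unknown labels of the levels below it. A quantum model cancels these labels in superposition, whereas a classical model has to pay for them one at a time.

## Quantum and classical models

A learning problem is a finite set of tasks $F$, each defining a distribution on data $d$ with labels $b\in\{0,1\}$. The learner receives a set $S$ of independent examples and is tested on a fresh one.

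A QAL model is an $n$-qubit state. It predicts by applying an encoding unitary $U(d)$ and measuring the first qubit. Let $H_{d,b}$ be the projector onto the wrong prediction, and let $H_S$ be its average over $S$. Training starts from the maximally mixed state and repeatedly applies $I-\eta H_{d,b}$, by post-selection, for random examples in $S$ [1].

A *classical model* is any classical random variable $X$ computed from $S$, together with a randomized prediction rule depending on $(X,d)$. Computation is unrestricted. The definition therefore covers neural networks, kernel machines, and variational quantum circuits with classically stored parameters. We measure its size by the mutual information $I(X;S)$. This is at most its length in bits, and shared randomness costs nothing.

## Near-maximal quantum advantage

Our main result is the following (Methods and Supplementary Sec. III D).

**Theorem 1.** *For every $0<\varepsilon\le 1/10$ and all sufficiently large $N$, there is an explicit classification problem, with tasks and data of at most $N$ bits, having these properties.*

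1. *On every task, QAL reaches expected test error at most $\varepsilon$ with $O(\log N)$ qubits, $O(\log N)$ examples, $\mathrm{poly}(N)$ gates, and post-selection probability at least $1/\mathrm{poly}(N)$.*
2. *Every classical model with expected accuracy at least $\frac12+\varepsilon$ on a uniformly random task satisfies $I(X;S)\ge N^{1-\varepsilon}$, however many examples it is trained on.*

The implicit constants depend on $\varepsilon$. A classical learner can keep the $O(\log N)$ examples and simulate QAL at inference time, so $O(N\log N)$ bits suffice. Up to a factor $O(N^\varepsilon\log N)$, this is the best it can do.

The same construction gives a statement about communication.

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $N$, there is an explicit partial Boolean function on $\{0,1\}^N\times\{0,1\}^N$ with a bounded-error one-way protocol of $O(\log N)$ qubits, using no shared entanglement or randomness. Every bounded-error public-coin classical one-way protocol for it sends at least $N^{1-\varepsilon}$ bits.*

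In particular, the factor $N$ in Aaronson's simulation cannot be lowered to $N^{1-c}$ for any constant $c>0$, even if $n$ is replaced by a polynomial in $n$.

## Construction and explanation

Consider two strings $x^0,x^1$ indexed by a binary vector space of size $K$. A datum contains a random shift $\gamma$ and the entries $b+x^0(u)+x^1(u+\gamma)$. A phase state for the two strings reveals $b$ by interference [4]. A classical model storing $a$ bits of $x^0$ and $\sigma$ bits of $x^1$ can read about $a\sigma/K$ entries. It succeeds at $a=\sigma=\sqrt K$, which is the origin of the square root.

We add to each entry the hidden labels of several smaller instances. The quantum model carries the states of these instances and cancels their labels by phase kickback. Suppose that the label of a level-$\ell$ instance costs $M^\ell$ classical bits. A model of $\sigma$ bits can then unmask only about $\sigma/M^\ell$ positions.

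Giving every entry its own instance would make the data too long. We use only slightly more than $\sigma/M^\ell$ instances and share them through an expander. So little noise can conceal only a few readable entries, but the cheaper levels have already reduced their number that far. Each level thus enables the next, and after the last level nothing readable remains. The proof makes this picture rigorous for arbitrary classical models.

## The role of post-selection

Ye et al. obtain constant post-selection probability under a heavy-tail assumption on $H_S$. No accurate encoding of our problem achieves this, regardless of its width.

Suppose that training in dimension $D$ succeeds with probability at least $p$. Every update is a contraction, so the resulting state obeys $\rho\preceq I/(pD)$. For a $\pm1$-valued observable $O$, the Hilbert–Schmidt norms therefore satisfy $\|\rho\|_2\|O\|_2\le p^{-1/2}$. The standard inner-product sketch [15] estimates $\operatorname{Tr}(\rho O)$ with mean absolute error $0.1$ from $O(1/p)$ bits. A QAL model of accuracy $2/3$ thus yields a classical model of accuracy above $0.6$, and Theorem 1 forces $p=O(N^{-1+\varepsilon})$.

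## Discussion and outlook

A logarithmic quantum model can replace nearly as much classical information as its entire training set contains. The separation is unconditional and uses the training rule of Ref. [1] unchanged.

The problem is artificial, and the constants grow rapidly as $\varepsilon$ decreases. The function in Theorem 2 is partial, and its lower bound concerns one-way protocols. We do not know whether $O(\log N)$ versus $\Omega(N)$ is attainable for a Boolean function with one message.

## Methods

**Data encoding.** Supplementary Sec. II supplies bits $F[\omega]$ for $\omega\in\{0,1\}^n$, with $n=O(\log N)$. Each datum determines an involution $\pi$ and a function $c_d$ such that
$$F[\omega]+F[\pi\omega]=b+c_d(\omega)\qquad\text{whenever }\pi\omega\ne\omega .$$
The expected fraction of fixed points is at most $\zeta=\varepsilon/5$. Define
$$|\psi_F\rangle=2^{-n/2}\sum_\omega(-1)^{F[\omega]}|\omega\rangle,\qquad O_d|\omega\rangle=(-1)^{c_d(\omega)}|\pi\omega\rangle\quad(\pi\omega\ne\omega).$$
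On the fixed points, whose number is even, let $O_d$ be diagonal with equally many entries $+1$ and $-1$.

Then $O_d$ is a traceless Hermitian involution, so $O_d=U(d)^\dagger Z_1U(d)$ for a unitary $U(d)$. This unitary needs $\mathrm{poly}(N)$ gates because $2^n=\mathrm{poly}(N)$. Away from the fixed points, $O_d|\psi_F\rangle$ agrees with $(-1)^b|\psi_F\rangle$. The error probability of $\psi_F$ is therefore at most the fraction of fixed points.

**Training.** We use two results of Ref. [1]. First, run $T$ steps at rate $\tau/T$, and put $\rho_\tau=2^{-n}e^{-2\tau H_S}$. By its Theorem S1, the success probability and the conditional training loss are
$$\operatorname{Tr}\rho_\tau+e_1,\qquad \frac{\operatorname{Tr}(H_S\rho_\tau)+e_2}{\operatorname{Tr}\rho_\tau+e_1},\qquad |e_1|,|e_2|\le 4\tau^2/T .$$
Second, by its Theorem 3, with probability at least $1-\zeta$ the test loss of every state exceeds its training loss by at most $\sqrt{4\ln(2^{n+1}/\zeta)/|S|}$.

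The state $\psi_F$ shows that $\mathbb E\,\lambda_{\min}(H_S)\le\zeta$. Take $\tau=n/\zeta$. By the Gibbs variational principle, the normalized $\rho_\tau$ has energy at most $\lambda_{\min}(H_S)+\zeta$.

Since $\operatorname{Tr}\rho_\tau\ge e^{-2\tau}$, the choice $T=\lceil16\tau^2e^{2\tau}/\zeta\rceil$ adds at most $\zeta$ to the loss and leaves success probability at least $e^{-2\tau}/2$. Both $T$ and $e^{2\tau}$ are polynomial in $N$. With $|S|=O(n)$, generalization adds at most $2\zeta$ in expectation. The expected test error is at most $5\zeta=\varepsilon$.

---

# Supplementary Information

## I. Theoretical Background

### A. Information-theoretic tools

Entropies are in nats, and densities are taken with respect to uniform measure. The *deficiency* of a random variable $Z$ on a finite set $\mathcal Z$ is $\mathrm{Def}(Z)=\ln|\mathcal Z|-\mathrm H(Z)$. Conditional deficiency is defined in the same way.

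Deficiency obeys the chain rule and cannot decrease, on average, under conditioning. It cannot increase under a surjective linear map or the addition of independent noise. By Pinsker's inequality, $Z$ is within total variation distance $\sqrt{\mathrm{Def}(Z)/2}$ of uniform.

**Lemma S1.** *If $L=dP/dP'$ and $\theta\ge2$, then $P[\ln L>\theta]\le 2\,\mathrm{KL}(P\|P')/\theta$.*

*Proof.* The variable $\ln L-1+1/L$ is nonnegative and has $P$-mean at most $\mathrm{KL}(P\|P')$. It exceeds $\theta/2$ on the event in question. ∎

A *$\delta$-thinning* of a finite set draws $\kappa$ uniformly from $[0,\delta]$ and then deletes each element independently with probability $\kappa$.

**Lemma S2.** *Let $\Phi$ be a monotone set function with values in $[0,h]$, and let $R$ be a $\delta$-thinning. Then*
$$\mathbb E\sum_{v\in R}\big(\Phi(R)-\Phi(R\setminus v)\big)\le h/\delta .$$

*Proof.* At a fixed rate $\kappa$, the Margulis–Russo formula gives
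$$-\frac{d}{d\kappa}\mathbb E\,\Phi(R)=\sum_v\mathbb E\big[\Phi(R\cup v)-\Phi(R\setminus v)\big].$$
The right side dominates the required sum at that rate. Average over $\kappa$. ∎

### B. Two known results

**Theorem S1** (Ref. [5]). *Let $x$ be uniform on a subset of $\mathbb F_2^m$ of density at least $2^{-c}$, where $c\ge1$. Choose $m/4$ disjoint pairs of coordinates uniformly at random. On average over the pairs, the vector of their parities is within total variation distance $O(c/\sqrt m)$ of uniform.*

**Theorem S2** (Ref. [16]). *Let $P$ be irreducible of degree $m$ over the field $\mathbb F_J$. Join each polynomial $f$ of degree less than $m$ to the $J$ vertices*
$$\big(y,\ f(y),\ (f^h\bmod P)(y),\ \dots,\ (f^{h^{a-1}}\bmod P)(y)\big),\qquad y\in\mathbb F_J .$$
*Every set $T$ of at most $h^a$ polynomials has at least $\big(J-(m-1)(h-1)a\big)|T|$ neighbors.*

We use this graph in the following form. Fix $t\ge2$, the space $U=\mathbb F_2^m$, and an integer $2\le B\le|U|$. Let $j$ be the least power of two with $j\ge10m^2$. Take $h=j^t$, $J=j^{t+1}$ and $a=\lceil\log_hB\rceil$, and identify $U$ with the polynomials having coefficients in $\mathbb F_2$.

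Call the right vertices *cells*. There are at most $J(hB)^{1+1/t}$ of them, and the neighborhood map satisfies
$$|\Gamma(u)|=J,\qquad |\Gamma(T)|\ge0.9J|T|\quad(|T|\le B).\tag{S1}$$
Since $h$ is a power of two, the coordinates after $y$ are $\mathbb F_2$-linear in $f$, a property also used in Ref. [17]. Hence $U$ acts on the cells by translations $e\mapsto e+\gamma$, with
$$\Gamma(u+\gamma)=\Gamma(u)+\gamma.\tag{S2}$$

## II. The Task Families

### A. Definitions

A *family* consists of a binary vector space of tasks $F$, a distribution of seeds $s$, and a linear map $\Lambda_s$ for each seed. A datum for task $F$ with label $b$ is
$$d=\big(s,\Lambda_s(F,b,\alpha)\big),$$
where the *pad* $\alpha$ is a uniform binary string. The seed, pad and label are independent, and labels are uniform. The *size* of the family is the maximum length of a task or datum.

A *pairing on $n$ qubits* consists of linear forms $F\mapsto F[\omega]$, indexed by a set $\Omega$ of size $2^n$, and an involution $\pi_s$ of $\Omega$ for each seed. Call $\omega$ *matched* if $\pi_s\omega\ne\omega$. We require that, for every $F,b,\alpha$ and every matched $\omega$,
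$$F[\omega]+F[\pi_s\omega]=b+c_d(\omega),\tag{S3}$$
where $c_d$ depends only on the datum. The *defect* is $\Pr_{s,\omega}[\pi_s\omega=\omega]$.

A *test* is a function $\phi$ from data to $[-1,1]$. Its advantage on task $F$ is $\mathrm{adv}_F(\phi)=\mathbb E[(-1)^b\phi(d)]$.

**Theorem S3.** *Fix an integer $t\ge2$ and $\zeta>0$. Let $G$ be a sufficiently large power of two, and put $M=G^t$. There are families $\mathsf T_1,\dots,\mathsf T_t$ such that $\mathsf T_\ell$ has size at most $G^{(t+3)\ell+4t}$ and a pairing on $O(\log G)$ qubits with defect at most $\zeta$. Moreover, for uniform $F$ and every test $\phi$,*
$$\mathbb E_F\big(|\mathrm{adv}_F(\phi)|-M^{-t-8}\big)_+\le e^{-M^\ell}.\tag{S4}$$

All these sizes are at most $M^{t+7}$. From now on, $\tilde O$ hides powers of $\log G$, and all constants may depend on $t$ and $\zeta$.

### B. Amplification

Call a family *weakly $\ell$-hard* if the following holds. Whenever $F$ is uniform on a set of density at least $e^{-2M^\ell}$, the data for labels $0$ and $1$ are within total variation distance $G^{-1/3}$.

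Put $g=3t(t+8)$. The *amplified* family has $g$ tasks, independent seeds and pads, and inner labels that are uniform subject to summing to $b$. Its datum is the list of the $g$ inner data.

Its pairing is indexed by $\Omega^g$ and uses the sum of the $g$ linear forms. It applies all $g$ involutions when every coordinate is matched, and otherwise fixes the index. Size, qubit count and defect grow by a factor of at most $g$.

**Lemma S3.** *Amplifying a weakly $\ell$-hard family gives a family satisfying (S4).*

*Proof.* Put $\epsilon=G^{-1/3}$ and $\xi=2e^{-2M^\ell}$. For one copy, the set of tasks with advantage above $\epsilon$ has density below $\xi/2$. The same holds for advantage below $-\epsilon$. Thus $\mathbb E(|\mathrm{adv}|-\epsilon)_+\le\xi$.

We show by induction that $i$ copies satisfy $\mathbb E(|\mathrm{adv}|-\epsilon^i)_+\le i\xi$. For each value of the last datum, take the advantage of the resulting test on the first $i-1$ copies, and clip it to $[-\epsilon^{i-1},\epsilon^{i-1}]$. This changes the overall advantage by at most $(i-1)\xi$ in mean absolute value.

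Once the first $i-1$ tasks are fixed, the clipped function divided by $\epsilon^{i-1}$ is a test on the last copy. It contributes at most a further $\xi$. Finally, $\epsilon^g=M^{-t-8}$ and $g\xi\le e^{-M^\ell}$. ∎

### C. The first level

A task is a string of $M^4$ bits. A seed is a uniformly random set of $M^4/4$ disjoint pairs. The datum lists the parity of each pair plus $b$. By Theorem S1, this family is weakly $1$-hard.

For the pairing, let $\omega$ be a list of $k_0$ coordinates, where $k_0$ is a constant, and let $F[\omega]$ be the sum of the corresponding bits. Replace the first coordinate that belongs to a pair by its partner. This satisfies (S3) with defect $2^{-k_0}$.

Amplification gives $\mathsf T_1$, whose size is at most $G^{4t+1}$.

### D. The recursive step

Given $\mathsf T_1,\dots,\mathsf T_k$ with $k<t$, let $U$ be a binary vector space of size $K=M^{k+3}$. For each $\ell\le k$, take the graph $\Gamma_\ell$ of Sec. I B with
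$$B_1=GM^{k+1},\qquad B_\ell=GM^{k+1-\ell}\quad(2\le\ell\le k).$$
These graphs have a common degree $J=\tilde O(1)$. Put $r=k+2$ and $\delta=1/(J\log_2G)$.

Each level has two *pools*, $p=(\ell,1)$ and $p=(\ell,2)$, each with its own copy of the cells of $\Gamma_\ell$. We write $\Gamma_p=\Gamma_\ell$.

**Task.** A task consists of two masks $x^0,x^1:U\to\mathbb F_2$ and a collection of *blocks* $F^c_{p,e}$. There is one block for every side $c\in\{0,1\}$, pool $p$ and cell $e$. A block in a level-$\ell$ pool is a task of $\mathsf T_\ell$.

**Seed.** Choose the following independently:

- a uniform shift $\gamma\in U$;
- functions $q_p:U\to\mathbb F_2$, where $q_{(\ell,1)}\equiv1$ and $q_{(\ell,2)}$ is uniform;
- one seed $s_p$ of $\mathsf T_\ell$ for each level-$\ell$ pool;
- a set $R$ of blocks, obtained from the set of all blocks by $r$ successive $\delta$-thinnings.

The *two blocks of a cell* $(p,e)$ are $F^0_{p,e}$ and $F^1_{p,e+\gamma}$. The cell is *live* if both belong to $R$.

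**Datum.** The pad contains a label $\beta_{p,e}$ and an inner pad $\alpha_{p,e}$ for every cell. Besides the seed, the datum lists
$$z(u)=b+x^0(u)+x^1(u+\gamma)+\sum_pq_p(u)\sum_{e\in\Gamma_p(u)}\beta_{p,e}\qquad(u\in U).\tag{S5}$$
For every live cell, it also lists the *link* $F^0_{p,e}+F^1_{p,e+\gamma}$ and the *inner datum* $\Lambda_{s_p}(F^0_{p,e},\beta_{p,e},\alpha_{p,e})$.

For a fixed seed, all of this is linear in the task, label and pad. We define $\mathsf T_{k+1}$ by amplifying this family.

**Pairing.** Put $F^c_p(u)=\sum_{e\in\Gamma_p(u)}F^c_{p,e}$. On $\Omega=\{0,1\}\times U\times\prod_p\Omega_p$, define
$$F[c,u,\omega]=x^c(u)+\sum_pF^c_p(u)[\omega_p].$$
Match $(0,u,\omega)$ with $(1,u+\gamma,\omega')$, where $\omega'_p=\pi_{s_p}^{q_p(u)}\omega_p$, provided that all cells adjacent to $u$ are live and every $\omega_p$ is matched.

We check (S3). By (S2), $F^0_p(u)+F^1_p(u+\gamma)$ is a sum of known links. The inner data in a pool share a seed. By linearity, their sum over $\Gamma_p(u)$ is therefore a datum for $F^0_p(u)$ with label $\sum_{e\in\Gamma_p(u)}\beta_{p,e}$. Applying (S3) inside each pool with $q_p(u)=1$ gives
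$$F[0,u,\omega]+F[1,u+\gamma,\omega']=b+z(u)+(\text{terms determined by the datum}).$$

Before amplification, the qubit count is $1+\log_2K$ plus the counts of $2k$ earlier families. The defect is at most the sum of their defects plus $4kJr\delta$. The recursion has constant depth. Hence all qubit counts are $O(\log G)$, and all defects are at most $C_t(2^{-k_0}+1/\log G)$, with $C_t$ independent of $k_0$. Choose $k_0$ so that this is at most $\zeta$ for large $G$.

**Size.** If $N_\ell$ denotes the size of $\mathsf T_\ell$, then
$$N_{k+1}=\tilde O\Big(K+\sum_{\ell\le k}B_\ell^{1+1/t}N_\ell\Big).$$
For $\ell\ge2$ we have $B_\ell^{1+1/t}\le G^{(t+3)(k+1-\ell)-1/2}$. For $\ell=1$ we have $B_1^{1+1/t}N_1\le G^{(t+1)(k+1)+4t+5/2}$. Every term is thus at most $G^{(t+3)(k+1)+4t-1/2}$, which proves the size bound.

By Lemma S3, it remains to show that the family before amplification is weakly $(k+1)$-hard.

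## III. Analytical Results

Let $F$ be uniform on a set of density at least $e^{-2M^{k+1}}$, so that $\mathrm{Def}(F)\le2M^{k+1}$. Write $F=(x,(F_v)_{v\in\mathcal V})$, where $x$ comprises both masks and $\mathcal V$ indexes the blocks.

We first find a small set of blocks about which much may be known. We then remove the labels of the other cells from their inner data. Finally, we show that those labels make $z$ nearly uniform.

### A. Heavy blocks

Setting aside blocks of low conditional entropy is an idea from lifting theorems [18,19]. Here the set must be independent of $\gamma$, and the other blocks must stay uncertain after the set is announced. The repeated thinnings ensure this.

For a law $\mu$ of $F$, let $\mu_A$ be the marginal density of $(x,F_A)$. For $v\in A$, put
$$\imath_\mu(v|A)=\ln\frac{\mu_A}{\mu_{A\setminus v}}.$$
If $v\in A\subseteq A'$, then
$$\Pr_\mu\big[\imath_\mu(v|A)>\imath_\mu(v|A')+\theta\big]\le e^{-\theta}.\tag{S6}$$
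Indeed, the $\mu$-mean of $e^{\imath_\mu(v|A)-\imath_\mu(v|A')}$ is at most the uniform mean of $(\mu_A/\mu_{A\setminus v})\,\mu_{A'\setminus v}$. Integrating over $F_v$ first shows that this equals $1$. Markov's inequality gives (S6).

Give a level-$\ell$ block the weight $\theta_v=M^\ell/(10r)$.

**Lemma S4.** *There is a random variable $Y$, depending only on $F$ and the thinnings, which determines $R$ and a set $E$ of blocks. If $\nu$ is the law of $F$ given $Y$, then:*

1. $\mathbb E\sum_{v\in E}\theta_v=\tilde O(M^{k+1})$;
2. $\mathbb E\,\mathrm{Def}(\nu)\le3M^{k+1}$;
3. $\mathbb E\,\#\{v\in R\setminus E:\imath_\nu(v|R)>2r\theta_v\}=\tilde O(1/M)$.

*Proof.* Let $R_1\supseteq\dots\supseteq R_r=R$ be the successive thinnings. Let $\mu^0$ be the law of $F$, and put $E_0=\varnothing$. Define
$$E_i=E_{i-1}\cup\{v\in R_i:\imath_{\mu^{i-1}}(v|R_i)>(2i-1)\theta_v\},$$
and let $\mu^i$ be the law of $F$ given $Y_i=(R_1,E_1,\dots,R_i,E_i)$. Given $Y_i$, the next thinning is independent of $F$. Put
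$$W_i=\mathbb E\sum_{v\in E_i\setminus E_{i-1}}\theta_v,\qquad h_i=\mathrm H(E_i\mid Y_{i-1},R_i).$$
Lemma S1, followed by Lemma S2 with $\Phi(A)=\mathrm{Def}(x,F_A)$, gives $W_1\le4M^{k+1}/\delta$.

The entropy of a bit with mean $p$ is at most $p\ln(e/p)\le p\ln(1/a)+a$ for every $a>0$. Apply this to the indicators of $E_i\setminus E_{i-1}$, with $a=1/(M|\mathcal V|)$. Since every weight is $\Omega(M)$, we get
$$h_i=\tilde O\big((W_i+1)/M\big).\tag{S7}$$

Now condition on $(Y_{i-1},R_i)$ and write $A=R_{i+1}$. Bayes' rule gives
$$\imath_{\mu^i}(v|A)=\imath_{\mu^{i-1}}(v|A)+\ln\frac{\Pr[E_i\mid x,F_A]}{\Pr[E_i\mid x,F_{A\setminus v}]},$$
where the probabilities refer to the observed value of $E_i$.

Suppose that $v\in E_{i+1}\setminus E_i$. The left side then exceeds $(2i+1)\theta_v$. By the definition of $E_i$ and (S6), the first term on the right is at most $2i\theta_v$, outside an event of probability $e^{-\theta_v}$. Outside that event, the last term must therefore exceed $\theta_v$.

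The last term is a log-likelihood ratio with mean $I(E_i;F_v\mid x,F_{A\setminus v})$. Lemmas S1 and S2, now with $\Phi(A)=I(E_i;x,F_A)$, yield
$$W_{i+1}\le\frac{2h_i}\delta+\sum_v\theta_ve^{-\theta_v}=\tilde O\big((W_i+1)/M\big).$$
Hence $W_i=\tilde O(M^{k+2-i})$ for $i\le r$.

Take $Y=(Y_{r-1},R_r)$ and $E=E_{r-1}$, so that $\nu=\mu^{r-1}$. Summing the $W_i$ gives item 1. Conditioning on $Y$ raises the expected deficiency by at most $\sum_ih_i=\tilde O(M^k)$, which gives item 2. Every block counted in item 3 lies in $E_r\setminus E_{r-1}$, and this set has expected size $O(W_r/M)=\tilde O(1/M)$. ∎

### B. Removing the inner labels

Call a cell *exposed* if at least one of its two blocks belongs to $E$. In the *ideal experiment*, the inner datum of every live unexposed cell is generated with label $0$. Everything else, including (S5), is unchanged.

**Lemma S5.** *For either value of $b$, the real and ideal data are within total variation distance $\tilde O(1/M)$.*

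*Proof.* Condition on $Y$, $\gamma$, the functions $q_p$, and all labels. The law of $F$ is then $\nu$. Change the inner data one cell at a time.

Consider a live unexposed cell at level $\ell$ with label $1$, since otherwise nothing changes. Let $v,v'$ be its blocks on sides $0$ and $1$, and put
$$Z=\big(x,\ F_{R\setminus\{v,v'\}},\ F_v+F_{v'}\big).$$
Every other live cell uses only blocks in $R\setminus\{v,v'\}$. Before and after the change, the whole datum is therefore the same randomized function of $Z$ and this cell's inner datum, including its seed $s_p$. The change costs at most
$$\sup_\phi\ \mathbb E_\nu\big|\mathrm{adv}_{F_v}(\phi_Z)\big|,\tag{S8}$$
where $\phi_Z$ is a test for $\mathsf T_\ell$ that may depend on $Z$.

Compare $\nu$ with the law that replaces $F_v$ and $F_{v'}$ by independent uniform blocks. Under that law, $F_v$ is uniform and independent of $Z$, so (S4) applies. The likelihood ratio $L$ of $(x,F_R)$ satisfies
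$$\ln L=\imath_\nu(v|R)+\imath_\nu(v'|R\setminus v).$$
Splitting according to whether $L\le e^{M^\ell/2}$ bounds (S8) by
$$M^{-t-8}+e^{-M^\ell/2}+\Pr_\nu[\ln L>M^\ell/2].$$
Since $(4r+1)\theta_v\le M^\ell/2$, inequality (S6) bounds the last probability by
$$\Pr_\nu[\imath_\nu(v|R)>2r\theta_v]+\Pr_\nu[\imath_\nu(v'|R)>2r\theta_v]+e^{-\theta_v}.$$
There are at most $M^{t+7}$ cells, and each block belongs to exactly one of them. Sum over the cells, average over the conditioning, and apply item 3 of Lemma S4. ∎

### C. The cascade

For $c\in\{0,1\}$, let $E^c_\ell$ be the set of cell indices $e$ for which $F^c_{p,e}$ belongs to $E$ in at least one level-$\ell$ pool. By item 1 of Lemma S4 and Markov's inequality,
$$|E^c_\ell|<a_\ell:=GM^{k+1-\ell}\le B_\ell\qquad\text{for all }c,\ell,\tag{S9}$$
except with probability $\tilde O(1/G)$. Fix a value of $Y$ satisfying (S9).

**Closure.** We use the expander closure of Ref. [20]. Start with $I^c_\ell=\varnothing$. Repeatedly add a new point $u\in U$ having more than $J/5$ of its cells in
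$$\bar E^c_\ell=E^c_\ell\cup\Gamma_\ell(I^c_\ell).$$
Each addition enlarges $\bar E^c_\ell$ by fewer than $0.8J$ cells. While $|I^c_\ell|\le B_\ell$, expansion (S1) gives
$$0.9J|I^c_\ell|\le|E^c_\ell|+0.8J|I^c_\ell|.$$
Since $J\ge10$, the process stops with $|I^c_\ell|\le|E^c_\ell|<a_\ell$. These sets do not depend on $\gamma$.

Put $I_\ell=I^0_\ell\cup(I^1_\ell+\gamma)$. Call a level-$\ell$ cell *free* if its index lies outside $\bar E^0_\ell\cup(\bar E^1_\ell+\gamma)$. Free cells are unexposed and are not adjacent to $I_\ell$. By (S2), each $u\notin I_\ell$ has at most $0.4J$ neighbors in $\Gamma_\ell$ that are not free.

Let $\xi_\ell\in\mathbb F_2^U$ be the contribution of the free cells of both level-$\ell$ pools to (S5). Let $P_\ell$ be the operation that replaces all coordinates outside $I_\ell$ by independent uniform bits.

**Lemma S6.** *Fix $Y$ and $\gamma$. Let $y\in\mathbb F_2^U$ be independent of $q_{(\ell,2)}$ and of the free level-$\ell$ labels. On average over $q_{(\ell,2)}$, the total variation distance between $y+\xi_\ell$ and $P_\ell(y+\xi_\ell)$ is at most*
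$$4\,\mathrm{Def}(y)/B_\ell+e^{-B_\ell/11}.$$

*Proof.* Write $B=B_\ell$, and let $\chi_u$ be the binary incidence vector of the free neighbors of $u$. Then $\chi_u=0$ for $u\in I_\ell$.

Let $T\subseteq U\setminus I_\ell$ satisfy $1\le|T|\le B$. By (S1), at least $0.8J|T|$ cells are adjacent to exactly one point of $T$. At most $0.4J|T|$ of these are not free. Thus $\sum_{u\in T}\chi_u\ne0$. In other words, any $B$ of the vectors $\chi_u$ with $u\notin I_\ell$ are linearly independent.

Adding $\xi_\ell$ preserves the Fourier coefficient at $\lambda\subseteq U$ if
$$\sum_{u\in\lambda}\chi_u=0\qquad\text{and}\qquad\sum_{u\in\lambda}q_{(\ell,2)}(u)\chi_u=0,$$
and annihilates it otherwise. Suppose that $\lambda\not\subseteq I_\ell$. The first equation forces $|\lambda\setminus I_\ell|>B$. The vectors in the second equation then have rank at least $B$, so it holds with probability at most $2^{-B}$.

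Let $f$ be the density of $y$, and put $f_1=f\,\mathbf 1[f\le e^{B/2}]$. By Lemma S1, $f-f_1$ has mass at most $4\,\mathrm{Def}(y)/B$. Let $A$ denote convolution with the law of $\xi_\ell$. The operator $P_\ell$ retains exactly the frequencies contained in $I_\ell$, so Parseval's identity gives
$$\mathbb E\,\|(1-P_\ell)Af_1\|_2^2\le2^{-B}\|f_1\|_2^2\le2^{-B}e^{B/2}.$$
Apply Cauchy–Schwarz and add the discarded mass. ∎

Now condition also on all the blocks. Let $D$ be the deficiency of the resulting law of the masks. By the chain rule and item 2 of Lemma S4, $\mathbb ED\le3M^{k+1}$. The shift $\gamma$ is still uniform and independent of the masks.

Put $w(u)=x^0(u)+x^1(u+\gamma)$. For fixed $\gamma$, let $D_\ell$ be the deficiency of $w$ restricted to $I_\ell$.

**Lemma S7.** $\mathbb E_\gamma D_\ell\le a_\ell(a_\ell+D)/K$.

*Proof.* The intersection $I^0_\ell\cap(I^1_\ell+\gamma)$ has expected size at most $a_\ell^2/K$. Each of its entries adds at most $\ln2$ to the deficiency.

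Let $Z$ consist of $x^0$ on $I^0_\ell$ and $x^1$ on $I^1_\ell$. Every other entry of $w$ on $I_\ell$ is the sum of one bit of $Z$ and one mask bit outside $Z$. The latter bits are distinct. Denote their set of positions by $T_\gamma$. The deficiency of these entries is at most
$$\mathrm{Def}(x_{T_\gamma}\mid Z)\le\sum_{i\in T_\gamma}\mathrm{Def}(x_i\mid x_{<i},Z),$$
where the mask bits outside $Z$ have been put in a fixed order.

As in Shearer's inequality, the summands are nonnegative and do not depend on $\gamma$. Their sum over all bits outside $Z$ is at most $D$. Each position belongs to $T_\gamma$ with probability at most $a_\ell/K$, and the claim follows. ∎

In the averages below, set the quantities $D_\ell$ and $\epsilon_\ell$ to zero when (S9) fails. Since $a_\ell\le M^{k+1}$, Lemma S7 gives
$$\mathbb ED_\ell\le4GM^{k-1-\ell}.\tag{S10}$$

Put $y_0=w$ and $y_\ell=y_{\ell-1}+\xi_\ell$. For fixed $\gamma$ and $q$, let $\epsilon_\ell$ be the total variation distance between $y_\ell$ and $P_\ell y_\ell$. Set $\epsilon_0=0$ and $D_0=D$, and let $P_0$ be the identity.

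Independent noise cannot increase deficiency, so $\mathrm{Def}(P_\ell y_\ell)\le D_\ell$ for every $\ell\ge0$. Replace $y_{\ell-1}$ by $P_{\ell-1}y_{\ell-1}$ and apply Lemma S6. This gives
$$\mathbb E\epsilon_\ell\le2\,\mathbb E\epsilon_{\ell-1}+\frac{4\,\mathbb ED_{\ell-1}}{B_\ell}+e^{-B_\ell/11}.$$
The middle term is at most $12/G$ for $\ell=1$. By (S10), it is at most $16/M$ for $\ell\ge2$. Hence $\mathbb E\epsilon_k=O(1/G)$.

Also $\mathbb ED_k\le4G/M\le4/G$. By Pinsker's inequality, $y_k$ is on average within distance $O(G^{-1/2})$ of uniform.

Return to the ideal experiment. Condition on $Y$, the blocks, the seed, the inner pads, and the labels of all cells that are not free. Everything in the datum except $z$ is now fixed and does not depend on $b$. Moreover,
$$z=b\mathbf 1+y_k+(\text{a fixed vector}).$$
After adding the probability that (S9) fails, the ideal data for the two labels are within distance $O(G^{-1/2})$. By Lemma S5, the real data are within distance $G^{-1/3}$ for large $G$. This proves weak $(k+1)$-hardness and completes the proof of Theorem S3. ∎

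### D. Proofs of the main theorems

Choose $t$ with $7/(t+7)<\varepsilon$, put $\zeta=\varepsilon/5$, and use the family $\mathsf T_t$. Given $N$, take the largest power of two $G$ for which $M^{t+7}\le N$. Then $M^t=\Omega(N^{t/(t+7)})$.

*Proof of Theorem 1.* Part 1 follows from the pairing, as shown in Methods.

For part 2, let $\phi_X(d)$ be the expected value of $(-1)^{\text{prediction}}$ for the model $X$. Its expected accuracy is $\frac12+\frac12\mathbb E\,\mathrm{adv}_F(\phi_X)$.

Let $L$ be the likelihood ratio of the joint law of $(F,X)$ to the product of its marginals. Inequality (S4) holds under the product law. Splitting at $L=e^{M^t/2}$ and applying Lemma S1 gives
$$2\varepsilon\le\mathbb E\,\mathrm{adv}_F(\phi_X)\le M^{-t-8}+e^{-M^t/2}+\frac{4I(X;F)}{M^t}.$$
For large $N$, it follows that
$$I(X;F)\ge\varepsilon M^t/4\ge N^{1-\varepsilon}.\tag{S11}$$
Data processing gives $I(X;S)\ge I(X;F)$. ∎

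*Proof of Theorem 2.* We may assume $\varepsilon\le1/10$. Alice holds a task $F$, and Bob holds a datum $d$, each padded to $N$ bits. The promise is that $d$ is a possible datum for $F$, and that its seed leaves at most one third of $\Omega$ unmatched. By (S3), the label is then unique. We take it as the value of the function.

Alice sends $|\psi_F\rangle$ and Bob measures $O_d$. This uses $O(\log N)$ qubits and errs with probability at most $1/3$.

A random example violates the promise with probability at most $3\zeta\le0.06$. A classical protocol with error $1/3$ therefore predicts random examples with accuracy at least $\frac23\cdot0.94>\frac12+\varepsilon$. The derivation of (S11) applies with $X$ equal to the message together with the public coins. Since $I(X;F)$ is at most the message length, the protocol sends at least $N^{1-\varepsilon}$ bits. ∎
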